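# Learning Polytopes with Massart and Tsybakov Noise in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of learning an intersection of $K$ halfspaces under the Gaussian distribution on $\mathbb R^d$, to optimal error $\mathrm{opt}+\epsilon$, when the labels carry Massart or Tsybakov noise. To our knowledge, the best previous running time was that of agnostic polynomial regression, $d^{\widetilde O(\log K/\epsilon^2)}$, even for two halfspaces.

We give an algorithm that runs in time $d^{\mathrm{poly}(\log(K/\epsilon),\,1/\gamma)}$, where $\gamma$ is the probability of the positive class. More generally, it suffices that the polytope contains a ball of radius $\gamma$ centered within distance $1/\gamma$ of the origin. Quasi-polynomial time is known to be necessary for Statistical Query (SQ) algorithms already for one halfspace. We show that a polynomial dependence of the exponent on $1/\gamma$ is also necessary, by proving an SQ lower bound of $d^{\Omega(1/\gamma^2)}$ for two halfspaces.

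The algorithm conditions on random slices of small codimension, denoises the labels in each slice, and uses a gradient of the denoised function to choose the next slicing direction. A density increment argument shows that any one facet can be reached in a number of steps polylogarithmic in $K/\epsilon$, without learning the other facets. The analysis also needs an anti-concentration inequality for polytopes of small Gaussian volume, which we prove.

## 1 Introduction

The Massart and Tsybakov models lie between random and adversarial label noise. The flipping probability may depend arbitrarily on the example, but the target remains the Bayes optimal classifier. For a single halfspace, this restriction allows much faster learning than the agnostic model does. This paper asks whether the same holds for polytopes.

**Definition 1.1 (Massart and Tsybakov Noise [MN06, Tsy04]).** Let $P\subseteq\mathbb R^d$, and let $f$ equal $+1$ on $P$ and $-1$ elsewhere. The learner receives i.i.d. pairs $(x,y)$ with $x\sim\mathcal N(0,I_d)$ and $y\in\{\pm1\}$. The function $m(x)=\mathbf E[y\mid x]$ satisfies $f(x)m(x)\ge0$ for all $x$.

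- The noise is *$\eta$-Massart*, for $\eta<1/2$, if $|m(x)|\ge1-2\eta$ for all $x$.
- The noise is *$(L,\alpha)$-Tsybakov*, for $L\ge1$ and $\alpha>0$, if $\Pr[|m(x)|\le t]\le Lt^\alpha$ for all $t>0$.

The goal is to find $h$ with $\mathrm{err}(h):=\Pr[h(x)\ne y]\le\mathrm{opt}+\epsilon$, where $\mathrm{opt}=\mathrm{err}(f)$.

**One Halfspace.** Halfspaces through the origin are learnable in polynomial time under both noise models, for fixed noise parameters [ABHU15, DKTZ20, DKKTZ21]. For general halfspaces with a constant Massart rate, [DKKTZ22] gave an algorithm with worst-case complexity $d^{O(\log(1/\epsilon))}$, together with a matching SQ lower bound. In the agnostic model, the SQ complexity of the same class is $d^{\mathrm{poly}(1/\epsilon)}$ [DKPZ21].

**Intersections of Halfspaces.** With clean labels, a constant number of halfspaces can be learned in polynomial time [Vem10]. With noisy labels, the available guarantees are of two kinds.

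The first kind gives error $\mathrm{opt}+\epsilon$ in time exponential in $1/\epsilon$. Polynomial regression [KKMS08, KOS08], with Nazarov's surface area bound [Naz03] and the analysis of [PSW26], takes time $d^{\widetilde O(\log K/\epsilon^2)}$. A proper learner, also exponential in $1/\epsilon$, appears in [TV26].

The second kind gives a multiplicative approximation [DIKZ25, DKM26]. The algorithm of [DKM26] works under any logconcave marginal. For constant $K$ and $c$, it achieves error $(1+c)\mathrm{opt}+\epsilon$ in time $\mathrm{poly}(d)2^{\mathrm{polylog}(1/\epsilon)}$. Under Massart noise, however, $\mathrm{opt}$ can be a constant. Recovering the target then requires $c$ of order $\epsilon$, and the exponents grow with $1/c$.

Neither kind of guarantee makes use of the noise model. This leaves the following question.

> **Open Question.** Under Massart noise and Gaussian marginals, can intersections of halfspaces, even of two halfspaces, be learned to error $\mathrm{opt}+\epsilon$ faster than by polynomial regression?

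### 1.1 Our Results

The answer is governed by one geometric parameter.

**Definition 1.2 (Thickness).** For $r\in(0,1]$, a set is *$r$-thick* if it contains a Euclidean ball of radius $r$ whose center has norm at most $1/r$.

Every polytope of Gaussian volume at least $\gamma$ is $\gamma$-thick (Lemma 7.1). Many polytopes of very small volume are also thick. For instance, $\{x:w_j\cdot x\le1\ \forall j\}$ is $1$-thick for any unit vectors $w_j$. Thickness is not a margin condition: the polytope may have sharp corners, tiny facets and nearly parallel facets.

**Theorem 1.3 (Learning Noisy Polytopes).** *An $r$-thick intersection of $K$ halfspaces can be learned to error $\mathrm{opt}+\epsilon$, with probability at least $9/10$, with sample and time complexity*

1. *$d^{\,\mathrm{poly}(\log(K/\epsilon),\ 1/r,\ \log\frac1{1-2\eta})}$ under $\eta$-Massart noise;*
2. *$d^{\,\mathrm{poly}(\log(K/\epsilon),\ 1/r,\ \log L,\ 1/\alpha)}$ under $(L,\alpha)$-Tsybakov noise.*

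*The hypothesis is an intersection of halfspaces. The bounds hold with $r=\gamma$ for every polytope of volume at least $\gamma$.*

Thus, for fixed noise parameters, polytopes with $\mathrm{poly}(d)$ facets and volume at least $1/\mathrm{polylog}(d)$ can be learned to accuracy $1/\mathrm{poly}(d)$ in quasi-polynomial time. The dependence on thickness cannot be removed.

**Theorem 1.4 (SQ Lower Bound, Informal).** *Fix $\eta\in(0,1/2)$. For small $r$ and $d\ge r^{-5}$, learning the slabs $\{x:|w\cdot x|\le r\}$ with $\eta$-Massart noise to error $\mathrm{opt}+(1-2\eta)r/2$ has SQ complexity $d^{\Omega(1/r^2)}$.*

The formal statement is Theorem 8.1.

**Discussion.** Taking $r=\Theta(\epsilon)$ in Theorem 1.4 shows that, without any condition on the target, polynomial regression is essentially optimal among SQ algorithms even for $K=2$. Theorem 1.3 shows that thin targets, which necessarily have a rare positive class, are the only obstruction. The lower bound of [DKKTZ22] shows that the exponent must also grow with $\log(1/\epsilon)$. Hence, for constant $K\ge2$ and constant $\eta$, the exponent is now determined up to a polynomial.

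We do not claim more than this. Our polynomial has very large degree, we prove no lower bound in terms of $K$, and the algorithm is specific to the Gaussian marginal.

The theorem also applies to multiclass problems.

**Theorem 1.5 (Multiclass Linear Classifiers).** *Let $f(x)=\arg\max_{i\in[K]}(a_i\cdot x+b_i)$ have $r$-thick classes, and suppose $\Pr[y\ne f(x)\mid x]\le\eta<1/2$ for all $x$. Under the Gaussian marginal, one can find $h$ with $\Pr[h\ne f]\le\epsilon$, with probability at least $9/10$, in time $d^{\,\mathrm{poly}(\log(K/\epsilon),\,1/r,\,\log\frac1{1-2\eta})}$.*

| Result | Target | Noise | Error | Complexity |
|---|---|---|---|---|
| [DKKTZ22] | one halfspace | Massart | $\mathrm{opt}+\epsilon$ | $d^{O(\log(1/\epsilon))}$ |
| [KOS08, PSW26] | $K$ halfspaces | agnostic | $\mathrm{opt}+\epsilon$ | $d^{\widetilde O(\log K/\epsilon^2)}$ |
| [DKM26] | $O(1)$ halfspaces | agnostic | $(1+c)\mathrm{opt}+\epsilon$ | $\mathrm{poly}_c(d)2^{\mathrm{polylog}_c(1/\epsilon)}$ |
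| Theorem 1.3 | $K$ halfspaces, $r$-thick | Massart, Tsybakov | $\mathrm{opt}+\epsilon$ | $d^{\mathrm{poly}(\log(K/\epsilon),1/r)}$ |
| Theorem 1.4 | two halfspaces, $r$-thick | Massart | $\mathrm{opt}+\Theta(r)$ | $d^{\Omega(1/r^2)}$ (SQ) |

*Table 1: Learning intersections of halfspaces under the Gaussian marginal, with fixed noise parameters.*

### 1.2 Technical Overview

**Denoising Away from the Boundary.** Smooth $m$ with the Ornstein–Uhlenbeck operator at scale $\sigma$. The result has exponentially decaying Hermite coefficients, so the low-degree method [KOS08] learns it very accurately with degree about $1/\sigma^2$. At points well inside or well outside $P$, smoothing averages values of a single sign. Thresholding therefore gives an explicit function $h$ that is correct at almost all such points.

For this to be useful, enough points must lie well inside $P$. Nazarov's inequality [Naz03] bounds the mass near the boundary additively, which is too weak when the volume is small. Lemma 3.1 gives the bound we need for thick polytopes.

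**Finding a Direction.** Suppose that moving a short distance in direction $w$ takes us from the interior of $P$ to its exterior. Then a smoothed version of $h$ has a large derivative along $w$ somewhere. Its whole gradient is bounded, independently of the dimension. So the gradient at a random point correlates with $w$ with quasi-polynomially small probability.

Gradients of smoothed functions were used to find relevant directions in the query setting [DMN19, DKKTZ24]. Here $h$ takes the place of the query oracle.

**Reaching One Facet.** We add the new direction to a subspace $V$, condition on a small cube in $V$, and repeat in $V^\perp$. This is a form of localization [ABL17], and it follows the subspace-growing scheme of [DIKZ25]. That scheme approximates the span of all the normals. We can afford only polylogarithmically many dimensions, so we aim at one facet at a time.

The difficulty is that the slices of $P$ near that facet may be thin, and by Theorem 1.4 noise can hide a thin slice. We let $Q$ be a narrow band of $P$ along the facet, and we track the Gaussian measure of one slice of $Q$. If this slice is thin, we slide it toward the interior of $P$ until it first becomes thick. We show that a direction found in the *shifted* slice increases the measure of the *original* one. The measure starts at $e^{-M}$, where $M$ is polynomial in $\log(K/\epsilon)$ and $1/r$, and it never exceeds $1$. Hence the process stops after $\mathrm{poly}(M)$ steps.

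The principle that a moment discrepancy can be turned into a density gain on a convex piece, and that this cannot happen often, also underlies the partitioning procedure of [DKM26]. That procedure has sample access to the dense subset. We cannot sample from $Q$, which is why the shifted slice is needed.

**Assembling the Polytope.** Repeating the random search gives a list of directions that approximates every significant facet normal. The list also contains spurious directions. We need not identify them. For each listed direction we run the search again, now aimed at the extreme cap of $P$ in that direction. This locates a halfspace that contains almost all of $P$, and we output the intersection of these halfspaces.

### 1.3 Organization

Section 2 states the main theorem. Section 3 proves the anti-concentration inequality. Section 4 gives the two subroutines that operate inside one slice, and Section 5 analyzes the random search. Section 6 proves the main theorem, Section 7 derives Theorems 1.3 and 1.5, and Section 8 proves the lower bound.

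## 2 Setup and Statement of the Main Result

**Notation.** We write $\mu$ for the standard Gaussian measure on the Euclidean space under discussion. On the zero space it is a point mass. The orthogonal projection onto $V$ is $\Pi_V$.

A *polytope with $K$ facets* is an intersection of at most $K$ closed halfspaces. The target is
$$P=\{x:s_j(x)\ge0\ \ \forall j\in[K]\},\qquad s_j(x)=t_j-w_j\cdot x,\qquad\|w_j\|=1 .$$
For a polytope $S$, let $S^{-a}$ be the set of centers of closed balls of radius $a$ contained in $S$. Thus $P^{-a}=\{x:s_j(x)\ge a\ \forall j\}$.

The Ornstein–Uhlenbeck operator is $U_\sigma h(u)=\mathbf E[h(u')]$. Here $u'=\rho u+\sigma G$, with $\rho=\sqrt{1-\sigma^2}$ and $G\sim\mu$.

Throughout, $M$ denotes an integer at least $M_*$, a sufficiently large absolute constant, and
$$N=M^{34}.$$
Numerical inequalities involving $M$ and $N$ use this lower bound without comment. We assume $d\ge2$ and count real arithmetic operations.

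**Basics on Gaussian Measure.** The following facts are standard. Short justifications are in Appendix A.

**Fact 2.1.**

(a) In one dimension, $\Pr[G>t]\le e^{-t^2/2}$ for $t\ge0$, and an interval of length $\ell$ has measure at most $\ell/2$. In dimension $k$, $\Pr[\|G\|>\sqrt k+t]\le e^{-t^2/2}$.

(b) For every measurable $S$ and vector $v$, $\mu(S+v)^2\le e^{\|v\|^2}\mu(S)$.

(c) The barycenter $\mathbf E[G\mid G\in S]$ has norm at most $\sqrt{2\ln(1/\mu(S))}$.

(d) For convex $S,S'$ and $\lambda\in(0,1)$, $\mu((1-\lambda)S+\lambda S')\ge\mu(S)^{1-\lambda}\mu(S')^\lambda$.

(e) If $\nu$ is $\mu$ conditioned on a convex set, then $\mathrm{Cov}(\nu)\preceq I$. Moreover, $\mathbf E_\nu X^2\le C_0(\mathbf E_\nu|X|)^2$ for every affine function $X$, where $C_0$ is absolute.

(f) A distribution on $\mathbb R$ with variance $s\le1$ has relative entropy at least $(1-s)^2/4$ with respect to $\mathcal N(0,1)$.

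(g) If $S$ is a polytope with $K$ facets and $u\sim\mu$, then $\Pr[u\in S^{-a},\,u'\notin S]\le Ke^{-a^2/(4\sigma^2)}$.

**Our Main Result.** We need a weaker assumption than either noise model. The label bias must be bounded away from zero only inside $P$, and only on most of $P$.

**Theorem 2.2.** *There is an absolute constant $C$ and an algorithm with the following guarantee. Given $K\ge1$ and $\epsilon,r,\beta\in(0,1]$, let $\Lambda=(2+1/r+\ln(K/\epsilon))^C$. Suppose that $P$ is a polytope with $K$ facets and*
$$m\ge0\text{ on }P,\qquad m\le0\text{ off }P,\qquad\mu(P\cap\{m<\beta\})\le e^{-\Lambda}.\tag{1}$$
*The algorithm uses $d^{\Lambda\log_2^2(2/\beta)}$ samples and time, and outputs a polytope $\widehat P$. If $P$ is $r$-thick and $\mu(P)\ge\epsilon$, then $\mu(\widehat P\,\triangle\,P)\le\epsilon$ with probability at least $0.95$.*

## 3 Anti-Concentration for Thick Polytopes

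This section shows that a thick polytope has many points far from its boundary. The distance depends only polylogarithmically on the volume and on the number of facets.

**Lemma 3.1.** *Let $A\subseteq\mathbb R^n$ be a $(1/M)$-thick polytope with at most $e^M$ facets and $\mu(A)\ge e^{-M}$. Then $\mu(A^{-1/N})\ge e^{-N}$.*

The idea is to push a typical point of $A$ into the interior by a short vector. If this is impossible, then some convex combination of the normals of nearby facets almost vanishes. The volume bound forces most of these normals to lie near a low-dimensional subspace. Within that subspace we can move toward the center of the inscribed ball, which gives a contradiction.

*Proof.* In this proof, $s_j=t_j-w_j\cdot x$ for $j\in[K]$ denote the constraints of $A$, with $\|w_j\|=1$. We may assume $K\ge1$. Fix $c$ with $\|c\|\le M$ and $s_j(c)\ge1/M$ for all $j$. Put $\sigma=M^{-8}$, $a=\sigma^2$ and $k=2M$.

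*Step 1: typical points.* Let $\mathcal W$ be the family of subspaces spanned by at most $k$ of the normals. Call $x\in A$ *typical* if
$$U_\sigma\mathbf 1_A(x)\ge\mu(A)/8\qquad\text{and}\qquad\|\Pi_Wx\|\le4M\ \text{ for all }W\in\mathcal W .$$
Write $U_\sigma=U'U'$, where $U'$ is the Ornstein–Uhlenbeck operator with correlation $\sqrt\rho$. Let $E=\{U'\mathbf 1_A<\mu(A)/4\}$. Since $U'$ is self-adjoint,
$$\mathbf E[\mathbf 1_A\,U'\mathbf 1_E]=\mathbf E[\mathbf 1_E\,U'\mathbf 1_A]\le\mu(A)/4 .$$
Hence $U'\mathbf 1_E\le1/2$ on at least half of $A$, and the first condition holds there.

We have $|\mathcal W|\le(K+1)^k\le e^{3M^2}$. By Fact 2.1(a), the second condition fails on a set of measure at most $e^{3M^2-9M^2/2}\le\mu(A)/4$. So the typical points have measure at least $e^{-M}/4$.

*Step 2: every typical $x$ is within distance $1$ of $A^{-a}$.* Suppose not, so that $\max_{\|u\|\le1}\min_js_j(x+u)<a$. By the minimax theorem, there is a probability vector $\lambda$ such that
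$$\sum_j\lambda_js_j(x)+\|v\|<a,\qquad\text{where }v=\sum_j\lambda_jw_j .\tag{2}$$
Both terms on the left are nonnegative.

Let $\mathcal E$ be the event $\rho x+\sigma G\in A$. It has probability at least $e^{-M}/8$. Define
$$X_j=\frac{s_j(\rho x+\sigma G)}{\sigma}=\frac{s_j(x)+(1-\rho)\,w_j\cdot x}{\sigma}-w_j\cdot G ,$$
which is nonnegative on $\mathcal E$. We have $1-\rho\le\sigma^2$ and $|w_j\cdot x|\le4M$. By Fact 2.1(c), $\|\mathbf E[G\mid\mathcal E]\|\le M$. Together with (2), these give
$$\sum_j\lambda_j\mathbf E[X_j\mid\mathcal E]\le\sigma+4M\sigma+M\sigma^2\le6M^{-7}.$$
Call $j$ *tight* if $\mathbf E[X_j\mid\mathcal E]\le M^{-4}$. The indices that are not tight have total $\lambda$-weight at most $6M^{-3}$.

Greedily select tight normals, each at distance more than $6M^{-3}$ from the span of the earlier ones. We claim that fewer than $k$ are selected. Otherwise, consider the first $k$. By Markov's inequality applied to their sum, the corresponding $X_j$ all lie in $[0,2kM^{-4}]=[0,4M^{-3}]$ with probability at least $\Pr[\mathcal E]/2\ge e^{-M}/16$. On the other hand, given the earlier ones, each of these $X_j$ is Gaussian with standard deviation more than $6M^{-3}$. By Fact 2.1(a), the same probability is at most $3^{-2M}$. This proves the claim.

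Let $W$ be the span of the selected normals. Every tight normal is within $6M^{-3}$ of $W$, so $\sum_j\lambda_j\|w_j-\Pi_Ww_j\|\le12M^{-3}$. Both $W$ and each $W+\mathbb Rw_j$ belong to $\mathcal W$. The projection of $x-c$ onto any of these subspaces therefore has norm at most $5M$. Consequently
$$v\cdot(x-c)=\Pi_Wv\cdot(x-c)+\sum_j\lambda_j(w_j-\Pi_Ww_j)\cdot(x-c)\le5M(a+12M^{-3}).$$
It follows that
$$\frac1M\le\sum_j\lambda_js_j(c)=\sum_j\lambda_js_j(x)+v\cdot(x-c)\le\frac{66}{M^2},$$
a contradiction.

*Step 3: one shift works for many points.* Fix a typical $x$ and a vector $u^*$ with $\|u^*\|\le1$ and $x+u^*\in A^{-a}$. We sparsify $u^*$ by the perceptron argument [Nov62]. Start with $u=0$. While some $j$ has $s_j(x+u)<a/2$, replace $u$ by $u-(a/2)w_j$.

At each update $w_j\cdot(u-u^*)>a/2$, so $\|u-u^*\|^2$ drops by at least $a^2/4$. The process therefore stops within $4M^{32}$ updates, with $x+u\in A^{-a/2}$ and $\|u\|\le2$.

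There are at most $(K+1)^{4M^{32}}\le e^{8M^{33}}$ possible final vectors. So some $u$ with $\|u\|\le2$ satisfies $\mu(A^{-a/2}-u)\ge e^{-M-8M^{33}}/4$. By Fact 2.1(b), $\mu(A^{-a/2})\ge e^{-N}$. Since $a/2\ge1/N$, the lemma follows. ∎

## 4 Denoising and Finding Directions

In this section we work in a space $\mathbb R^n$, which will later be the orthogonal complement of the current subspace. We have samples $(u,y)$ with $u\sim\mu$ and $y\in\{\pm1\}$, and we write $g(u)=\mathbf E[y\mid u]$.

### 4.1 Denoising

**Lemma 4.1.** *There is an algorithm* Denoise *that, given $N$, $\beta$ and a failure probability $p$, uses $(n+2)^{O(N^8\log^2(2/\beta))}/p$ samples and time. It outputs $h:\mathbb R^n\to\{0,1\}$, which can be evaluated within the same time bound. With probability at least $1-p$, the following hold for all polytopes $A,B$ with at most $e^N$ facets.*

1. *If $g\ge0$ on $A$ and $\mu(A\cap\{g<\beta/2\})\le e^{-2N^3}$, then $\mu(A^{-1/(2N)}\cap\{h=0\})\le e^{-N^3}$.*
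2. *If $g\le0$ on $B$, then $\mu(B^{-1/(2N)}\cap\{h=1\})\le e^{-N^3}$.*

*Proof.* Let $\xi=\beta^2e^{-N^3}/768$. Define $\sigma$ by $e^N\exp(-1/(16N^2\sigma^2))=\xi$, and let $D=\lceil\sigma^{-2}\ln(2/\xi)\rceil$. Then $D=O(N^8\log^2(2/\beta))$.

Let $Y=U_\sigma g$. Its coefficient on an orthonormal Hermite polynomial $H$ of degree $i$ is $\rho^i\,\mathbf E[yH(u)]$. The part of $Y$ of degree above $D$ has squared norm at most $\rho^{2D}\le\xi/2$. There are at most $(n+1)^D$ other coefficients. We estimate them by empirical means over $\lceil2(n+1)^D/(\xi p)\rceil$ samples. Each $yH(u)$ has variance at most $1$. By Markov's inequality, the resulting polynomial satisfies $\|\widehat Y-Y\|_2^2\le\xi$ with probability at least $1-p$. Output
$$h=\mathbf 1\{\widehat Y\ge\beta/8\}.$$

For Item 1, let $p_1(u)=\Pr[u'\notin A\mid u]$ and $p_2(u)=\Pr[u'\in A,\ g(u')<\beta/2\mid u]$. Consider the following three subsets of $A^{-1/(2N)}$:
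$$\{p_1>\beta/16\},\qqu\{p_2>1/4\},\qquad\{|\widehat Y-Y|\ge\beta/16\}.$$
By Fact 2.1(g) and Markov's inequality, their measures are at most $16\xi/\beta$, $4e^{-2N^3}$ and $256\xi/\beta^2$. These sum to at most $e^{-N^3}$. At every other point of $A^{-1/(2N)}$ we have $Y\ge(\beta/2)(1-p_1-p_2)-p_1\ge\beta/4$, and so $h=1$.

For Item 2, note that $Y(u)\le\Pr[u'\notin B\mid u]$. Outside the analogues of the first and third sets, we get $\widehat Y<\beta/8$. ∎

### 4.2 From a Denoised Function to a Direction

The next procedure smooths $h$ at a second scale, which does not depend on $\beta$. This keeps the number of slicing steps independent of $\beta$, as is needed for Tsybakov noise.

> **Algorithm 1:** Direction$(h)$
>
> 1. Set $\sigma=N^{-3}$ and draw $u\sim\mu$.
> 2. Estimate $\Gamma(u)=\mathbf E[h(\rho u+\sigma G)\,G]$ by its empirical mean $\widehat\Gamma$ over $nN^9$ draws of $G$.
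> 3. Return $v=\widehat\Gamma/\|\widehat\Gamma\|$, or any unit vector if $\widehat\Gamma=0$.

**Lemma 4.2.** *Let $A$ be a polytope with at most $e^N$ facets and $\mu(A^{-1/N})\ge e^{-N}$. Let $\theta,w$ be unit vectors with $\theta\cdot w\ge1/2$. Suppose $h:\mathbb R^n\to\{0,1\}$ satisfies*
$$\mu(A^{-1/(2N)}\cap\{h=0\})\le e^{-N^3},\qquad\mu(\{\theta\cdot u\ge N\}\cap\{h=1\})\le e^{-N^3}.$$
*Then, with probability at least $e^{-N^3}$, Algorithm 1 returns $v$ with $|v\cdot w|\ge N^{-5}$.*

*Proof.* Let $F=U_\sigma h$. Then $\nabla F=(\rho/\sigma)\Gamma$. Also $\|\Gamma\|\le1$, by Cauchy–Schwarz in each direction. Define
$$S_1=A^{-1/N}\cap\{F<3/4\},\qquad S_2=\{\theta\cdot u\ge2N\}\cap\{F>1/4\}.$$
By Fact 2.1(g) and the hypotheses,
$$\mu(S_1)\le4\Pr[u\in A^{-1/N},\,h(u')=0]\le4\big(e^{N-N^4/16}+e^{-N^3}\big)\le8e^{-N^3}.$$
In the same way, $\mu(S_2)\le8e^{-N^3}$.

Put $\ell=6N$. Let $S$ be the set of $u\in A^{-1/N}\setminus S_1$ with $\theta\cdot u\ge-N$ and $u+\ell w\notin S_2$. By Fact 2.1(a,b),
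$$\mu(S)\ge e^{-N}-8e^{-N^3}-e^{-N^2/2}-\big(8e^{\ell^2-N^3}\big)^{1/2}\ge e^{-N}/2 .$$
For $u\in S$ we have $\theta\cdot(u+\ell w)\ge2N$, and hence $F(u)-F(u+\ell w)\ge1/2$.

Let $Z=\{|\partial_wF|\ge1/(4\ell)\}$. Since $|\partial_wF|\le1/\sigma$, every $u\in S$ satisfies $\int_0^\ell\mathbf 1_Z(u+tw)\,dt\ge\sigma/4$. Integrating over $S$ and using Fact 2.1(b) gives
$$\frac{\sigma e^{-N}}8\le\int_0^\ell\mu(Z-tw)\,dt\le\ell\,\big(e^{\ell^2}\mu(Z)\big)^{1/2}.$$
Thus $\mu(Z)\ge2e^{-N^3}$.

For $u\in Z$ we have $|w\cdot\Gamma(u)|\ge\sigma/(4\ell)=1/(24N^4)$. Also $\mathbf E\|\widehat\Gamma-\Gamma(u)\|^2\le N^{-9}$, so $\|\widehat\Gamma-\Gamma(u)\|\le1/(48N^4)$ with probability at least $1/2$. In that case $\|\widehat\Gamma\|\le2$ and $|v\cdot w|\ge1/(96N^4)\ge N^{-5}$. ∎

## 5 Random Slicing via Density Increment

This section contains the main step of the argument. Put
$$\delta=e^{-M},\qquad T=N^{21},\qquad R=N^{11}.$$
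We call $M$ *admissible* if
$$K\le e^M,\qquad\mu(P^{-4/M})\ge2\delta,\qquad\mu(P\cap\{m<\beta\})\le e^{-N^{24}}.\tag{3}$$
Throughout the section, $M$ is admissible and $m$ satisfies the sign conditions in (1).

**Cells.** Let $V$ be a subspace of dimension $k\le T+1$. Tile $V$ by half-open cubes of diameter $\delta/2$. A *cell* is a cube that meets the ball of radius $R$ about the origin. If $k=0$, the only cell is $\{0\}$.

There are at most $(5R\sqrt k/\delta)^k\le e^{N^{22}}$ cells. Each has Gaussian measure at least
$$\big(\delta/\sqrt{8\pi k}\big)^ke^{-(R+1)^2/2}\ge e^{-N^{23}}.$$

Conditioned on $\Pi_Vx$ lying in a cell $\mathcal C$, the vector $u=\Pi_{V^\perp}x$ is still standard Gaussian. Its label has mean
$$g_{\mathcal C}(u)=\mathbf E[m(\tilde z+u)\mid\tilde z\in\mathcal C],$$
where $\tilde z$ is Gaussian on $V$. Running Denoise *on $\mathcal C$* means running it on these pairs $(u,y)$, obtained by rejection sampling.

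**States.** For $S\subseteq\mathbb R^d$ and $z\in V$, the *slice* of $S$ at $z$ is $S_z=\{u\in V^\perp:z+u\in S\}$. We write $w_j^\perp=\Pi_{V^\perp}w_j$.

**Definition 5.1 (Resolved State).** Let $Q\subseteq P^{-\delta}$ be closed and convex. A *state* for $Q$ is a pair $(V,z)$ with $z\in V$ such that
$$\dim V\le T+1,\qquad\|z\|^2\le M^2\dim V,\qquad\mu(Q_z)\ge e^{-M}.$$
Its *center* is $b=z+\mathbf E[u\mid u\in Q_z]$, which lies in $Q$. The state is *resolved* if $s_j(b)\ge(2/M)\|w_j^\perp\|$ for all $j\in[K]$.

Every state has $\|z\|\le R$. In a resolved state, any facet that passes close to $b$ has its normal close to $V$.

> **Algorithm 2:** Explore$(M,V_0)$
>
> Repeat the following $\lceil e^{N^{44}}\rceil$ times, and return all subspaces encountered, including $V_0$.
>
> 1. Set $V=V_0$.
> 2. For $T$ rounds, or until $V=\mathbb R^d$:
>    - choose a uniformly random cell $\mathcal C$ of $V$;
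>    - run Denoise on $\mathcal C$ with $p=1/2$, obtaining $h$;
>    - set $v=$ Direction$(h)\in V^\perp$, and replace $V$ by $V+\mathbb Rv$.

The algorithm does not know $Q$. The main result of this section is that it nevertheless succeeds for each fixed $Q$.

**Theorem 5.2.** *Let $\dim V_0\le1$. Algorithm 2 runs in expected time $d^{M^{O(1)}\log^2(2/\beta)}$ and returns at most $e^{N^{45}}$ subspaces, all containing $V_0$. Fix a closed convex $Q\subseteq P^{-\delta}$ with $\mu(Q)\ge2\delta$. With probability at least $1-e^{-2M}$, some returned $V$ belongs to a resolved state $(V,z)$ for $Q$.*

We begin with a condition under which a cell can be denoised.

**Lemma 5.3.** *Let $\dim V\le T+1$. Let $x_0=z'+u_0\in P^{-\delta}$, where $z'\in V$, $u_0\in V^\perp$, $\|z'\|\le R$ and $\|u_0\|\le M$. Suppose that*
$$\mu\big((P^{-\delta})_{z'}\big)\ge e^{-M}\qquad\text{and}\qquad s_i(x_0)\ge(2/M)\|w_i^\perp\|\ \text{ for all }i.$$
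*Let $\mathcal C$ be the cell containing $z'$, and let $A=(P^{-\delta/2})_{z'}$. Then $\mu(A^{-1/N})\ge e^{-N}$, and $A$ satisfies the hypotheses of Lemma 4.1(1) for $g_{\mathcal C}$.*

*Proof.* We have $\mu(A)\ge e^{-M}$. For each $i$,
$$s_i(x_0)-\delta/2\ge s_i(x_0)/2\ge\|w_i^\perp\|/M .$$
So $A$ contains the ball of radius $1/M$ about $u_0$ in $V^\perp$, and Lemma 3.1 gives the first claim.

Since $\mathcal C$ has diameter $\delta/2$, we have $\tilde z+u\in P$ for all $\tilde z\in\mathcal C$ and $u\in A$. Hence $g_{\mathcal C}\ge\beta(1-\zeta)$ on $A$, where
$$\zeta(u)=\Pr\big[\tilde z+u\in P\cap\{m<\beta\}\ \big|\ \tilde z\in\mathcal C\big].$$
By (3), $\mathbf E\zeta\le e^{N^{23}-N^{24}}$. Therefore $\mu(\zeta>1/2)\le e^{-2N^3}$. ∎

Next we show that an unresolved state can be improved.

**Lemma 5.4 (Density Increment).** *Let $(V,z)$ be an unresolved state for $Q$ with $\dim V\le T$. With probability at least $e^{-2N^{22}}$, one round of Algorithm 2 produces $v$ such that, for some $|a|\le M$, the slice of $Q$ with respect to $V+\mathbb Rv$ satisfies*
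$$\mu(Q_{z+av})\ge\exp(N^{-20}/128)\,\mu(Q_z).$$
*In particular, $(V+\mathbb Rv,\,z+av)$ is a state.*

*Proof.* Let $b$ be the center of the state.

*Step 1: sliding to a thick slice.* By (3), Fubini's theorem and Fact 2.1(a), there is $z_c\in V$ with
$$\|z_c\|\le\sqrt{\dim V}+\sqrt{2M}\le R\qquad\text{and}\qquad\mu\big((P^{-4/M})_{z_c}\big)\ge e^{-M}.$$
Let $c$ be $z_c$ plus the barycenter of this slice. Then $s_i(c)\ge4/M$ for all $i$.

Consider the inequalities $s_i(x)\ge(2/M)\|w_i^\perp\|$ along the segment from $b$ to $c$. They all hold strictly at $c$, and at least one fails at $b$. Let $x_0=(1-\lambda)b+\lambda c$ be the first point at which they all hold. As the $s_i$ are affine, some index $j$ satisfies
$$s_j(b)<\frac2M\|w_j^\perp\|=s_j(x_0).\tag{4}$$
Since $s_j(b)\ge\delta$, we have $w_j^\perp\ne0$. Put $\theta=w_j^\perp/\|w_j^\perp\|$.

Write $x_0=z'+u_0$ with $z'\in V$ and $u_0\in V^\perp$. Then $x_0\in P^{-\delta}$ and $\|z'\|\le R$. By Fact 2.1(c), $\|u_0\|\le\sqrt{2M}$. By convexity,
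$$(P^{-\delta})_{z'}\supseteq(1-\lambda)Q_z+\lambda(P^{-4/M})_{z_c},$$
so this slice has measure at least $e^{-M}$ by Fact 2.1(d). Thus Lemma 5.3 applies to the cell $\mathcal C$ containing $z'$.

This cell also sees a nearby negative region. By (4), $\delta\le s_j(x_0)=(2/M)\|w_j^\perp\|$. So for $\tilde z\in\mathcal C$ and $u\in V^\perp$,
$$s_j(\tilde z+u)\le s_j(x_0)+\frac\delta2-w_j^\perp\cdot(u-u_0)\le\|w_j^\perp\|\Big(\frac3M+\sqrt{2M}-\theta\cdot u\Big).$$
Hence $g_{\mathcal C}\le0$ on the halfspace $\{\theta\cdot u\ge M\}$.

*Step 2: choosing the direction to correlate with.* Let $\nu$ be $\mu$ conditioned on the original slice $Q_z$. Let $\Delta=I-\mathrm{Cov}(\nu)$, as an operator on $V^\perp$. By Fact 2.1(e), $0\preceq\Delta\preceq I$.

Under $\nu$, the variable $s_j(z+u)/\|w_j^\perp\|$ is nonnegative, and by (4) its mean is below $2/M$. It differs from $-\theta\cdot u$ by a constant. So Fact 2.1(e) gives $\mathrm{Var}_\nu(\theta\cdot u)\le4C_0/M^2\le1/2$. Equivalently, $\theta^\top\Delta\theta\ge1/2$.

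Define $w=\Delta\theta/\|\Delta\theta\|$. Since $1/2\le\|\Delta\theta\|\le1$, we have $\theta\cdot w\ge1/2$.

The round selects $\mathcal C$ with probability at least $e^{-N^{22}}$, and Denoise then succeeds with probability at least $1/2$. In that event, Step 1 and Lemma 4.1 supply the hypotheses of Lemma 4.2. Therefore $|v\cdot w|\ge N^{-5}$ with probability at least $e^{-2N^{22}}$ overall. For such a $v$, the Cauchy–Schwarz inequality for the form $\Delta$ gives
$$1-\mathrm{Var}_\nu(v\cdot u)=v^\top\Delta v\ge\frac{(v^\top\Delta\theta)^2}{\theta^\top\Delta\theta}\ge\frac{N^{-10}}4 .$$

*Step 3: the increment.* The law of $v\cdot u$ under $\nu$ has density $q(a)=\mu(Q_{z+av})/\mu(Q_z)$ with respect to $\mathcal N(0,1)$, and $q\le e^M$. By Fact 2.1(f),
$$\mathbf E_\nu\ln q(v\cdot u)\ge N^{-20}/64 .$$
The event $|v\cdot u|>M$ contributes at most $2Me^{M-M^2/2}\le N^{-20}/128$ to this expectation. Hence some $|a|\le M$ has $\ln q(a)\ge N^{-20}/128$. ∎

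*Proof of Theorem 5.2.* The bounds on time and list size follow from Lemma 4.1 and the lower bound on cell measures.

Since $\mu(Q)\ge2e^{-M}$ and $\dim V_0\le1$, Fubini's theorem and Fact 2.1(a) give an initial state $(V_0,z_0)$. Each successful application of Lemma 5.4 increases $\ln\mu(Q_z)$ by at least $N^{-20}/128$, and this quantity stays in $[-M,0]$. So a resolved state is reached after at most $128MN^{20}<T$ consecutive successful rounds. Note that a state with $V=\mathbb R^d$ is resolved.

One repetition therefore succeeds with probability at least $e^{-2N^{43}}$. All repetitions fail with probability at most $\exp(-e^{N^{44}-2N^{43}})\le e^{-2M}$. ∎

## 6 Proof of Theorem 2.2

We use Algorithm 2 at two scales. Let
$$M_0=\lceil\max\{M_*,\,1/r,\,\ln(K/\epsilon)\}\rceil,\qquad M_1=4N_0,\qquad M_2=N_1^{47},\qquad\omega=e^{-M_1/2}.$$
Here $N_i,\delta_i,R_i$ denote the parameters associated with $M_i$. In particular, $\delta_1=\omega^2$. We take $C$ large enough that $\Lambda\ge N_2^{24}$.

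> **Algorithm 3:** LearnPolytope
>
> 1. Run Explore$(M_1,\{0\})$. Let $\mathcal L$ be the union of $\omega$-nets of the unit spheres of the returned subspaces. With grid nets, $|\mathcal L|\le e^{N_1^{46}}$.
> 2. For each $w\in\mathcal L$, using the parameter $M_2$ throughout:
>    - run Explore$(M_2,\mathbb Rw)$;
>    - on every cell of every returned subspace, run Denoise with $p=e^{-N_2^{47}}$;
>    - estimate $\mu(h=1)$ to within $e^{-N_2}/8$, with failure probability $p$, and call the cell *occupied* if the estimate is at least $e^{-N_2}/2$;
>    - let $t(w)$ be the supremum of $w\cdot z$ over all points $z$ of occupied cells, or $-\infty$ if there are none.
> 3. Return $\widehat P=\{x:w\cdot x\le t(w)\text{ for all }w\in\mathcal L\}$.

The expected sample and time complexity is $d^{M_0^{O(1)}\log^2(2/\beta)}$. We stop the algorithm if it exceeds $100$ times this bound, which costs $0.01$ in success probability.

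Assume that $P$ is $r$-thick and $\mu(P)\ge\epsilon$. Lemma 3.1, applied with $M_0$, gives $\mu(P^{-1/N_0})\ge e^{-N_0}$. Hence both $M_1$ and $M_2$ are admissible.

At most $e^{N_2^{46}}$ cells are tested for occupancy. So, with probability at least $0.99$, every call to Denoise and every estimate made in these tests succeeds. We work on this event.

**Step 1: insignificant facets can be dropped.** Define
$$J=\{j:\mu(P\cap\{s_j\le\omega\})\ge(K+2)\delta_1\},\qquad P_J=\{x:s_j(x)\ge0\ \ \forall j\in J\}.$$
We claim that $\mu(P_J\setminus P)\le\epsilon/4$.

Let $\varphi(t)=\mu(\{x\in P_J:s_j(x)\ge t\ \ \forall j\notin J\})$. This function is logconcave by Fact 2.1(d). We have $\varphi(0)=\mu(P)\ge\epsilon$ and $\varphi(\omega)\ge\varphi(0)-3K^2\omega^2$. Hence
$$\varphi(-2M_0)\le\varphi(0)\Big(\frac{\varphi(0)}{\varphi(\omega)}\Big)^{2M_0/\omega}\le\mu(P)\,e^{12M_0K^2\omega/\epsilon}\le\mu(P)+\frac\epsilon8 .$$
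Thickness implies $t_j\ge-M_0$ for all $j$. So the probability that some $s_j$ is below $-2M_0$ is at most $Ke^{-M_0^2/2}\le\epsilon/8$. The claim follows.

**Step 2: the list contains the significant normals.** For $j\in J$, let $Q=P^{-\delta_1}\cap\{s_j\le\omega\}$. Since $\mu(P\setminus P^{-\delta_1})\le K\delta_1$, we have $\mu(Q)\ge2\delta_1$.

By Theorem 5.2 and a union bound, with probability at least $0.99$ the first call to Explore returns the subspace $V$ of a resolved state for each of these sets. The center $b$ of that state lies in $Q$, so
$$\|w_j^\perp\|\le\frac{M_1}2s_j(b)\le\frac{M_1\omega}2 .$$
The normalized projection of $w_j$ onto $V$ is within $M_1\omega$ of $w_j$. Thus $\mathcal L$ contains a vector $\widehat w_j$ with $\|\widehat w_j-w_j\|\le\kappa:=2M_1\omega$.

**Step 3: $\widehat P$ contains most of $P$.** Fix $w\in\mathcal L$, and choose $t^*$ with
$$\mu(P\cap\{w\cdot x\ge t^*\})=\frac{\epsilon}{4|\mathcal L|}.$$
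This is at least $(K+2)\delta_2$. Hence $Q=P^{-\delta_2}\cap\{w\cdot x\ge t^*\}$ has measure at least $2\delta_2$.

By Theorem 5.2, except with probability $e^{-2M_2}$, some returned $V$ belongs to a resolved state $(V,z)$ for $Q$. Since $w\in V$ and $Q_z$ is nonempty, $w\cdot z\ge t^*$.

Apply Lemma 5.3 with $x_0$ equal to the center of this state. By Lemma 4.1(1), the cell containing $z$ has $\mu(h=1)\ge e^{-N_2}-e^{-N_2^3}$, so it is occupied. Thus $t(w)\ge t^*$.

With probability at least $0.99$ this holds for every $w\in\mathcal L$, and then
$$\mu(P\setminus\widehat P)\le\epsilon/4 .$$

**Step 4: most of $\widehat P$ lies in $P_J$.** Fix $j\in J$ and let $w=\widehat w_j$. We claim that
$$t(w)\le t_j+\delta_2+3\kappa R_2.\tag{5}$$
Consider a tested cell $\mathcal C$ of a subspace $V\ni w$. Suppose it contains a point $z$ with $w\cdot z$ larger than the right side of (5). Since $w\in V$, we have $\|w_j^\perp\|\le\kappa$.

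Let $B=\{u\in V^\perp:w_j^\perp\cdot u\ge-N_2\|w_j^\perp\|\}$, which is a halfspace or all of $V^\perp$. Every $\tilde z\in\mathcal C$ has norm at most $2R_2$. So, for $u\in B$,
$$w_j\cdot(\tilde z+u)\ge w\cdot z-\frac{\delta_2}2-2\kappa R_2-\kappa N_2>t_j .$$
Hence $g_{\mathcal C}\le0$ on $B$. Lemma 4.1(2) now gives
$$\mu(h=1)\le e^{-N_2^3}+e^{-(N_2-1)^2/2}<e^{-N_2}/4 .$$
So the cell is not occupied, which proves (5).

Since $R_2$ is a fixed power of $M_1$, both $\kappa$ and $\delta_2+3\kappa R_2$ are at most $\sqrt\omega$. A point $x\in\widehat P$ with $w_j\cdot x>t_j$ must therefore satisfy
$$|(w-w_j)\cdot x|>\omega^{1/4}\qquad\text{or}\qquad t_j<w_j\cdot x\le t_j+2\omega^{1/4}.$$
These two events have total measure at most $\sqrt\omega+\omega^{1/4}\le\epsilon/(4K)$. Summing over $j\in J$ gives $\mu(\widehat P\setminus P_J)\le\epsilon/4$.

Steps 1, 3 and 4 give $\mu(\widehat P\,\triangle\,P)\le3\epsilon/4$. The total failure probability is at most $0.04$. This completes the proof of Theorem 2.2. ∎

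## 7 Algorithmic Applications

### 7.1 Massart and Tsybakov Noise

**Lemma 7.1.** *A polytope with $\mu(P)\ge\gamma$ is $\gamma$-thick.*

*Proof.* Let $b$ be the Gaussian barycenter of $P$. By Fact 2.1(c), $\|b\|\le\sqrt{2\ln(1/\gamma)}\le1/\gamma$. By Fact 2.1(a), for every $j$,
$$s_j(b)=\int_0^\infty\Pr[s_j(x)>t\mid x\in P]\,dt\ge\int_0^{2\gamma}\Big(1-\frac t{2\gamma}\Big)dt=\gamma .$$
So $P$ contains the ball of radius $\gamma$ about $b$. ∎

*Proof of Theorem 1.3.* Run Algorithm 3 with accuracy $\epsilon/2$. The quantity $\Lambda$ does not depend on $\beta$. So condition (1) holds with $\beta=1-2\eta$ for Massart noise, and with $\beta=(e^{-\Lambda}/L)^{1/\alpha}$ for Tsybakov noise. These choices give the stated complexities.

Every classifier $h$ satisfies
$$\mathrm{err}(h)-\mathrm{opt}=\mathbf E\big[\,|m(x)|\,\mathbf 1\{h(x)\ne f(x)\}\big]\le\Pr[h\ne f].\tag{6}$$
If $\mu(P)\ge\epsilon/2$, then $\widehat P$ has excess error at most $\epsilon/2$ with probability at least $0.95$. Otherwise the empty polytope has excess error at most $\epsilon/2$. Return whichever of the two does better on $O(1/\epsilon^2)$ fresh samples.

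The last sentence of the theorem follows from Lemma 7.1. ∎

### 7.2 Multiclass Linear Classification

*Proof of Theorem 1.5.* Up to a null set, class $i$ is a polytope $P_i$ with $K-1$ facets. Relabel an example $+1$ if $y=i$, and $-1$ otherwise. This is an $\eta$-Massart instance for $P_i$.

Apply Theorem 1.3 to it, with $O(\log K)$ repetitions and validation on fresh samples. This gives a hypothesis $h_i$ with excess error at most $(1-2\eta)\epsilon/K$, with probability at least $1-1/(10K)$. By (6), $h_i$ disagrees with $P_i$ on measure at most $\epsilon/K$.

On input $x$, output any $i$ with $h_i(x)=1$, or an arbitrary label if there is none. This agrees with $f$ whenever all $K$ hypotheses are correct. ∎

## 8 An SQ Lower Bound for Thin Polytopes

An SQ algorithm [Kea98] with tolerance $\tau$ submits functions $\psi(x,y)$ with values in $[-1,1]$. For each one it receives $\mathbf E\psi$ up to an adversarial error of at most $\tau$.

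**Theorem 8.1.** *Let $\eta\in(0,1/2)$, $0<r\le\eta/7$ and $D=\lfloor\eta^2/(48r^2)\rfloor$. Let $d$ exceed a sufficiently large absolute constant. Suppose that an SQ algorithm with tolerance $\tau\ge2d^{-D/8}$ learns every slab $\{|w\cdot x|\le r\}$ with $\eta$-Massart noise to error $\mathrm{opt}+(1-2\eta)r/2$, with probability at least $2/3$. Then it makes at least $\tau^22^{\Omega(\sqrt d)}$ queries.*

For $d\ge r^{-5}$ we have $D\log d=o(\sqrt d)$. So a learner needs either tolerance $d^{-\Omega(D)}$ or $2^{\Omega(\sqrt d)}$ queries, which is Theorem 1.4.

The proof uses the hidden-direction method of [DKS17]. As in [DKPZ21, DKKTZ22], the moment-matching noise is obtained by duality.

**Lemma 8.2.** *Let $I=[-r,r]$. There is $\phi:\mathbb R\to\mathbb R$ such that $\phi=2-\eta$ on $I$, $|\phi|\le\eta$ off $I$, and $\mathbf E[\phi(G)p(G)]=0$ for every polynomial $p$ of degree at most $D$.*

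*Proof.* Let $F(t)=p(t)e^{-t^2/2}$, and take norms with respect to Lebesgue measure. The function $F$ lies in the span of the eigenfunctions of $-\frac{d^2}{dt^2}+t^2$ with eigenvalues $1,3,\dots,2D+1$. Hence $\|F'\|_2^2\le(2D+1)\|F\|_2^2$. It follows that
$$\|F\|_\infty^2\le\|F\|_2\|F'\|_2\le\sqrt{2D+1}\,\|F\|_\infty\|F\|_1 .$$
Thus $\int_I|F|\le2r\sqrt{2D+1}\,\|F\|_1\le(\eta/2)\|F\|_1$. Rearranging gives
$$(2-\eta)\Big|\int_Ip\,d\mu\Big|\le\eta\int_{\mathbb R\setminus I}|p|\,d\mu .$$
So the functional $p\mapsto-(2-\eta)\int_Ip\,d\mu$ has norm at most $\eta$ on a subspace of $L^1(\mathbb R\setminus I,\mu)$. By the Hahn–Banach theorem, it is represented by a function bounded by $\eta$. Take this function as $\phi$ off $I$. ∎

*Proof of Theorem 8.1.* For a unit vector $w$, let $\phi_w(x)=\phi(w\cdot x)$ and $m_w=-(1-\eta)+\phi_w$. Then $m_w=1$ on the slab, and $-1\le m_w\le-(1-2\eta)$ off it. So $m_w$ is an $\eta$-Massart instance. The *null* instance has $m\equiv-(1-\eta)$.

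A random choice gives a set $\mathcal S$ of $2^{\Omega(\sqrt d)}$ unit vectors whose pairwise inner products are at most $d^{-1/4}$ in absolute value. We have $\mathbf E\phi(G)^2\le\eta^2+4r\le1$, and $\phi$ has no Hermite components of degree at most $D$. Hence $|\mathbf E[\phi_w\phi_{w'}]|\le d^{-(D+1)/4}\le\tau^2/2$ for distinct $w,w'\in\mathcal S$.

The expectation of a query $\psi$ under $m_w$ differs from its null expectation by $\mathbf E[\psi_1\phi_w]$, where $\psi_1(x)=(\psi(x,1)-\psi(x,-1))/2$. Suppose this exceeds $\tau$ in absolute value for $k$ vectors $w$. Summing these $\phi_w$ with the appropriate signs and applying Cauchy–Schwarz gives $k^2\tau^2\le k+k^2\tau^2/2$. So $k\le2/\tau^2$.

Let the oracle return the null expectation whenever that answer is valid. Fix the algorithm's random bits. After $q$ queries, it outputs one and the same hypothesis for all but at most $2q/\tau^2$ vectors of $\mathcal S$.

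By (6), a successful hypothesis disagrees with the target slab on measure at most $r/2$. Each slab has measure at least $3r/4$, and any two of our slabs intersect in measure at most $r^2$. Their symmetric difference therefore has measure more than $r$. So one hypothesis succeeds for at most one $w\in\mathcal S$.

Averaging over $w$ and the random bits gives $2/3\le(2q/\tau^2+1)/|\mathcal S|$, as required. ∎

## References

[ABHU15] P. Awasthi, M.-F. Balcan, N. Haghtalab, and R. Urner. Efficient learning of linear separators under bounded noise. *COLT*, 2015.

[ABL17] P. Awasthi, M.-F. Balcan, and P. M. Long. The power of localization for efficiently learning linear separators with noise. *J. ACM*, 63(6), 2017.

[BL76] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.*, 22, 1976.

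[Bor74] C. Borell. Convex measures on locally convex spaces. *Ark. Mat.*, 12, 1974.

[DIKZ25] I. Diakonikolas, G. Iakovidis, D. M. Kane, and N. Zarifis. Robust learning of multi-index models via iterative subspace approximation. *FOCS*, 2025.

[DKKTZ21] I. Diakonikolas, D. M. Kane, V. Kontonis, C. Tzamos, and N. Zarifis. Efficiently learning halfspaces with Tsybakov noise. *STOC*, 2021.

[DKKTZ22] I. Diakonikolas, D. M. Kane, V. Kontonis, C. Tzamos, and N. Zarifis. Learning general halfspaces with general Massart noise under the Gaussian distribution. *STOC*, 2022.

[DKKTZ24] I. Diakonikolas, D. M. Kane, V. Kontonis, C. Tzamos, and N. Zarifis. Agnostically learning multi-index models with queries. *FOCS*, 2024.

[DKM26] I. Diakonikolas, D. M. Kane, and M. Ma. Robust learning of multi-index models under logconcave distributions via weak partial learners. arXiv:2610.41961, 2026.

[DKPZ21] I. Diakonikolas, D. M. Kane, T. Pittas, and N. Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. *COLT*, 2021.

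[DKS17] I. Diakonikolas, D. M. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

[DKTZ20] I. Diakonikolas, V. Kontonis, C. Tzamos, and N. Zarifis. Learning halfspaces with Massart noise under structured distributions. *COLT*, 2020.

[DMN19] A. De, E. Mossel, and J. Neeman. Is your function low dimensional? *COLT*, 2019.

[Kea98] M. Kearns. Efficient noise-tolerant learning from statistical queries. *J. ACM*, 45(6), 1998.

[KKMS08] A. Kalai, A. Klivans, Y. Mansour, and R. Servedio. Agnostically learning halfspaces. *SIAM J. Comput.*, 37(6), 2008.

[KOS08] A. Klivans, R. O'Donnell, and R. Servedio. Learning geometric concepts via Gaussian surface area. *FOCS*, 2008.

[MN06] P. Massart and É. Nédélec. Risk bounds for statistical learning. *Ann. Statist.*, 34(5), 2006.

[Naz03] F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Geometric Aspects of Functional Analysis*, 2003.

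[Nov62] A. Novikoff. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.

[Pre73] A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 34, 1973.

[PSW26] L. Pesenti, L. Slot, and M. Wiedmer. Agnostic learning in (almost) optimal time via Gaussian surface area. arXiv:2603.06027, 2026.

[Tsy04] A. Tsybakov. Optimal aggregation of classifiers in statistical learning. *Ann. Statist.*, 32(1), 2004.

[TV26] S. Tikhonov and A. Vasilyan. Proper agnostic learning of functions of halfspaces under Gaussian marginals. arXiv:2605.27594, 2026.

[Vem10] S. Vempala. Learning convex concepts from Gaussian distributions with PCA. *FOCS*, 2010.

## Appendix A: Probability Lemmas

We justify the items of Fact 2.1.

(a) The tail bounds are Gaussian concentration for Lipschitz functions. The interval bound holds because the Gaussian density is below $1/2$.

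(b) Write $\mu(S+v)=\mathbf E[\mathbf 1_S(G)\,e^{-v\cdot G-\|v\|^2/2}]$ and apply Cauchy–Schwarz.

(c) For the barycenter $b$, Jensen's inequality gives $e^{\|b\|^2}\le\mathbf E[e^{b\cdot G}\mid G\in S]\le e^{\|b\|^2/2}/\mu(S)$.

(d) This is the logconcavity of the Gaussian measure [Pre73].

(e) The covariance bound is the Brascamp–Lieb inequality [BL76]. The moment comparison follows from Borell's lemma for logconcave measures [Bor74].

(f) Gaussians maximize entropy for a given variance. Hence the relative entropy is at least $(s-1-\ln s)/2$, which is at least $(1-s)^2/4$ for $s\le1$.

(g) For each unit facet normal $w$, the variable $w\cdot(u'-u)$ is a centered Gaussian with variance $2(1-\rho)\le2\sigma^2$. Apply (a) and a union bound over the facets.
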